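\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}

\def\reals{{\mathbb R}}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\normal{{\sf N}}
\def\id{{\rm I}}
\def\de{{\rm d}}
\def\cF{{\mathcal F}}
\def\cN{{\mathcal N}}
\def\cR{{\mathcal R}}
\def\cP{{\mathcal P}}
\def\bx{{\boldsymbol x}}
\def\bX{{\boldsymbol X}}
\def\bw{{\boldsymbol w}}
\def\bv{{\boldsymbol v}}
\def\be{{\boldsymbol e}}
\def\bp{{\boldsymbol p}}
\def\bq{{\boldsymbol q}}
\def\bz{{\boldsymbol z}}
\def\bg{{\boldsymbol g}}
\def\bxi{{\boldsymbol\xi}}
\def\bzeta{{\boldsymbol\zeta}}
\def\bow{{\overline{\boldsymbol w}}}
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}

\title{Exact Exponents for Gradient Estimation\\ in Combinations of Sigmoids}
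\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ioannidis and Montanari learn a combination of sigmoids by estimating its gradient at random points $\bxi\sim\normal(0,\sigma^2\id_d)$, from $n$ samples with covariates $\normal(0,\id_d)$. We determine how well any method can carry out this step. The minimax squared error is $(d/n)^{\sigma^{-2/3}+o(1)}$, whatever the slope $\beta$ of the sigmoid, when the number of hidden units lies between $C\log^{3/2}(n/d)$ and $(n/d)^{o(1)}$. For unrestricted width the exponent can be strictly smaller, but it remains of order $\sigma^{-2/3}$. Accuracy inverse polynomial in $\sigma$ thus costs $d\,e^{\tilde\Theta(\sigma^{2/3})}$ samples, where the original analysis requires $e^{\Omega(d\sigma^2)}$. We also find the exact exponent at a fixed point $\bxi$. For wide networks in high dimension it is $\min\{1,\frac4\pi\arctan\frac{\pi}{2\beta|\bxi|}\}$, with a phase transition at $\beta|\bxi|=\pi/2$.
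\end{abstract}

\section{Introduction}

The hidden units of a two-layer network are easiest to tell apart far from the origin, where nearly all of them are saturated. Ioannidis and Montanari \cite{IM} turned this into a learning algorithm: estimate the gradient of the regression function at distant random points, and cluster the results. With a value oracle, the estimation step is cheap. With Gaussian covariates, the distant points lie where there are almost no data, and their sample bounds become exponential. We ask how much of this cost is inherent.

The model links a response $y$ to covariates $\bx\sim\normal(0,\id_d)$ through
\begin{equation}\label{model}
\E\{y|\bx\}=r(\bx)=\sum_{\ell=1}^k u_\ell f(\<\bw^\ell,\bx\>),\qquad f(t)=\tanh(\beta t),
\end{equation}
where the $\bw^\ell$ are unit vectors and $\sum_\ell|u_\ell|\le1$. The goal is to estimate $\nabla r(\bxi)$ from $n$ samples. We consider two kinds of probe points $\bxi$.
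\begin{itemize}
\item \emph{Random probes}, $\bxi\sim\normal(0,\sigma^2\id_d)$ with $\sigma\ge1$. These are the points used in \cite{IM}, where $\sigma$ is called $\xi_0$. The analysis there requires $n\ge e^{4d\sigma^2}$, or $n\ge e^{4k\sigma^2}$ after a dimensionality reduction. The problem is also a basic case of covariate shift with an unbounded density ratio.
\item \emph{A fixed probe} $\bxi$. Lemma 5.2 of \cite{IM} shows that a Gaussian smoothing of $\nabla r$ can be estimated at the parametric rate, uniformly in $k$. It leaves open whether the same holds for the gradient itself.
\end{itemize}

Our main contribution is the exact minimax exponent for random probes. For networks of moderate width, the squared error is $(d/n)^{\theta+o(1)}$ with
\[
\theta=\sigma^{-2/3}.
\]
For comparison, a change of measure gives the exponent $\sigma^{-2}$, at a price exponential in $d$, and comparing Hermite expansions term by term gives $\sigma^{-1}$. The lower bound comes from mixtures whose parameter vectors form a regular polygon. The matching upper bound rests on a dimension-free inequality, which says that no arrangement of $k$ units is worse than a polygon by much more than a factor $k$. We also construct wide networks that are strictly harder than polygons, and we find the exact exponent for wide networks at a fixed probe.

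Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:setup} sets up the problem and describes the estimators, and Section~\ref{sec:results} states the results. The main theorem is proved in Section~\ref{sec:proof}. The proofs of the lemmas and of the other theorems are in the appendix.

\section{Related Work}\label{sec:related}

When the matrix of parameter vectors is well conditioned, tensor methods recover two-layer networks from polynomially many samples \cite{JSA,Zhong}, and the gradient can be read off the recovered network. We assume neither conditioning nor separation, and neither does the gradient estimator of \cite{IM}. In this generality, prediction on the training distribution is classical \cite{Barron}. Li, Zhang and Bing \cite{LZB} give recent bounds of this kind for mixtures of logistic regressions.

Rates under covariate shift are known for kernel classes when the density ratio is bounded or square integrable \cite{MPW}. In our setting its second moment is exponential in $d$ for $\sigma>1$, and infinite for $\sigma^2\ge2$. Oh \cite{Oh} studies finite-index maps under Gaussian shifts, and obtains exponents that are capped by the inverse variance ratio, here $\sigma^{-2}$. Kalavasis, Zadik and Zampetakis \cite{KZZ} prove transfer inequalities for low-degree polynomials without bounded density ratios, and ask to what extent neural networks enjoy similar properties. Inequality \eqref{transfer} below gives an answer with the optimal exponent for model \eqref{model} and Gaussian dilations. Chandrasekaran et al.\ \cite{CKLS} learn sigmoid networks in a model where the learner may reject a shifted test distribution; our estimators must always answer. We know of no earlier determination of either exponent found here.

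Several of our tools come from elsewhere. Regular polygons were used for statistical query lower bounds in \cite{DKKZ,DKS}, because their low-order moments vanish. We need the size of their higher moments. The first half of Lemma~\ref{lem:key} uses the trace--rank inequality that underlies Vyb\'iral's variant of Schur's product theorem \cite{Vyb}. The second half uses the spectrum of the Durrmeyer operator, due to Derriennic \cite{Der}; a related bound for Chebyshev polynomials appears in \cite{VKVK}. The link between poles and the decay of Hermite coefficients goes back to Hille \cite{Hille}. Fractional exponents given by conformal maps are familiar from analytic extrapolation \cite{DT} and from population recovery \cite{PSW}. Approximating sigmoids by power series with controlled coefficients is an idea of \cite{SSS}.

\section{Modeling Assumptions and Estimators}\label{sec:setup}

\subsection{Modeling Assumptions}

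Let $\cF_k$ be the set of functions of the form \eqref{model}, and let $\cF_\infty=\bigcup_k\cF_k$. We observe $n$ independent pairs $(\bx^{(i)},y^{(i)})$ with $|y^{(i)}|\le1$. The general case of \cite{IM}, where $|u_\ell|\le1$ and $|y|\le M$, reduces to this one after division by $\max\{k,M\}$. Since $f$ is odd, signs can be moved from $u_\ell$ to $\bw^\ell$, and two opposite units can pad the weights to total one. Our lower bounds use labels in $\{\pm1\}$, so they hold already for mixtures of logistic classifiers.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor. For a scalar or vector function $g$, let
\[
\|g\|_\sigma^2=\E|g(\sigma\bX)|^2,\quad \bX\sim\normal(0,\id_d),
\]
and write $\|g\|$ when $\sigma=1$. The minimax risks at random and at fixed probes are
\[
\cR_k(\sigma)=\inf_{\hat\bg}\sup_{r\in\cF_k}\E\|\hat\bg-\nabla r\|_\sigma^2,\qquad
\cP_k(\bxi)=\inf_{\hat\bg}\sup_{r\in\cF_k}\E|\hat\bg-\nabla r(\bxi)|^2 .
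\]
The suprema also range over the conditional law of $y$. Throughout, $d\ge2$, $\sigma\ge1$, and
\[
N=n/d,\qquad \theta=\sigma^{-2/3},\qquad b=\pi/\beta,\qquad \psi(L)=\tfrac32(bL)^{2/3}.
\]
The theorems assume $N\ge3$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\beta$ and may change from line to line.

\subsection{Intuition Behind the Exponent}

The following heuristic is not used in the proofs. Take $d=2$. On a circle of large radius $\rho$, the $L$-th Fourier coefficient of a sigmoid has size about $e^{-bL/(2\rho)}$, because of the poles of $\tanh$. Under $\normal(0,\sigma^2\id_2)$, a network of angular frequency $L$ therefore has squared norm about
\[
\max_{\rho>0}\exp\Big(-\frac{bL}{\rho}-\frac{\rho^2}{2\sigma^2}\Big)=e^{-\theta\psi(L)} .
\]
The frequency is invisible in the data once $e^{-\psi(L)}\approx1/N$, and it then contributes $N^{-\theta}$ at the probes. The difficulty is to control all other arrangements of units. An expansion in spherical harmonics loses factors exponential in the dimension, so we work with Legendre polynomials in every dimension.

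\subsection{Gradient Estimation}

\noindent\textbf{Least squares.} Let $\cN_k\subset\cF_k$ consist of the networks whose parameter vectors lie in a $1/N$-net of the unit sphere, and whose weight vector lies in a $1/N$-net of the $\ell_1$ unit ball, in the $\ell_1$ metric. The nets can be chosen so that $|\cN_k|\le(3N)^{k(d+1)}$. Let $\hat r_k$ minimize $\sum_i(y^{(i)}-g(\bx^{(i)}))^2$ over $g\in\cN_k$. The estimate is $\nabla\hat r_k$. It does not depend on $\sigma$.

\medskip\noindent\textbf{A linear estimator at a fixed probe.} Let $H_j$ be the orthonormal Hermite polynomials, and let $a_j(\sigma)=\E\{f(\sigma X)H_j(X)\}$ for $X\sim\normal(0,1)$. Put $\be=\bxi/|\bxi|$ and write $\bx=x_1\be+\bx_\perp$ with $\bx_\perp\perp\be$. Given an even polynomial $p(t)=\sum_mp_mt^m$, define
\begin{equation}\label{linear}
\hat\bg=\frac1n\sum_{i=1}^ny^{(i)}\sum_{m\text{ even}}\frac{p_m}{a_{m+1}(1)}\Psi_m(\bx^{(i)}),\qquad
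\Psi_m(\bx)=H_{m+1}(x_1)\be+\frac{H_m(x_1)}{\sqrt{m+1}}\,\bx_\perp .
\end{equation}
We will choose $p$ of degree $O(\log N)$, approximating $t\mapsto f'(|\bxi|t)$.

\section{Main Results}\label{sec:results}

\subsection{Random Probes}

\begin{theorem}\label{thm:main}
For all $d,n,k$ and $\sigma$, the estimator $\nabla\hat r_k$ achieves
\[
\cR_k(\sigma)\le C(\sigma\log N)^{13}\Big(\frac{k^2d}{n}\Big)^{\sigma^{-2/3}}.
\]
Conversely, if $k\ge C\log^{3/2}N$, then
\[
\cR_k(\sigma)\ge c(\sigma\log N)^{-10}\Big(\frac dn\Big)^{\sigma^{-2/3}},
\]
even for mixtures with equal weights. The same bounds hold for estimating $r$ in place of $\nabla r$.
\end{theorem}

For fixed $\sigma$ and $C\log^{3/2}N\le k\le N^{o(1)}$, the risk is thus $N^{-\theta+o(1)}$ as $N\to\infty$, uniformly in $d$. The slope $\beta$ affects only the constants. The next result shows that the restriction on the width cannot be dropped, and that dropping it changes the exponent by at most a constant factor.

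\begin{theorem}\label{thm:wide}
(a) For all $d,n$ and $\sigma$, we have $\cR_\infty(\sigma)\le CN^{-\theta/13}$.

(b) For every $\sigma>1$ there is $\theta'<\theta$ such that $\cR_k(\sigma)\ge N^{-\theta'}$ whenever $d,k\ge N^3$ and $N\ge N_0(\beta,\sigma)$.
\end{theorem}

The estimator of \cite{IM} converges to the smoothed gradient $\bow(\bxi)=\E\nabla r(\bxi+\bX)$, and it is used with large $\sigma$ and inverse polynomial accuracy. In that regime the smoothing makes little difference.

\begin{corollary}\label{cor}
Let $p\ge6$, $\sigma\ge C$ and $\sigma+2\le k\le\infty$. Let $n_*$ be the least sample size at which $\nabla r$ can be estimated over $\cF_k$ with expected squared error at most $\sigma^{-p}$ in $\|\cdot\|_\sigma$. Then
\[
d\,\exp\big(c\,\sigma^{2/3}\big)\le n_*\le d\,\exp\big(Cp\,\sigma^{2/3}\log\sigma\big).
\]
The same bounds hold for estimating $\bow$.
\end{corollary}

Thus the exponents $d\sigma^2$ and $k\sigma^2$ in the gradient estimation step of \cite{IM} can be lowered to $\sigma^{2/3}\log\sigma$, and no guarantee valid for all widths can go below $\sigma^{2/3}$.

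These results have three limitations. First, our hard instances have linearly dependent parameter vectors, so they say nothing about parameter recovery under the conditioning assumption of \cite{IM}. Second, least squares over a net is not computationally efficient; the statistical query bounds for polygons \cite{DKKZ,DKS} suggest that this is hard to avoid. Third, we do not determine the best power of $k$ in Theorem~\ref{thm:main}, or the exact exponent in Theorem~\ref{thm:wide}.

\subsection{A Fixed Probe}

At a fixed point we can find the exact exponent for unrestricted width as well.

\begin{theorem}\label{thm:point}
Let $|\bxi|=R>0$, let $\eta>0$, and set
\[
\alpha=\min\Big\{1,\ \frac4\pi\arctan\frac{\pi}{2\beta R}\Big\}.
\]
The following hold with $C$ depending only on $\beta$, $R$ and $\eta$.

(a) An estimator of the form \eqref{linear} achieves $\cP_\infty(\bxi)\le CN^{-\alpha+\eta}$.

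(b) If $N\ge C$ and $d\ge C\log N$, then $\cP_\infty(\bxi)\ge N^{-\alpha-\eta}$.

(c) For finite $k$, we have $\cP_k(\bxi)\le Ck^2(\log N)/N$.
\end{theorem}

In the whole range $d\ll n\le e^{o(d)}$, the risk is therefore $(d/n)^{\alpha+o(1)}$. In particular, for $\beta|\bxi|>\pi/2$, the smoothing in Lemma 5.2 of \cite{IM} is essential: no bound of the form $\mathrm{poly}(d)/n$ holds for the gradient itself uniformly in $k$. By part (c), the slower rate is caused entirely by wide networks.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The lemmas of this section are proved in Appendix~\ref{app:lemmas}.

\subsection{Reduction to Moments}

The first two lemmas are standard. They reduce the statistical problem to a comparison of $\|r\|$ with $\|\nabla r\|_\sigma$.

\begin{lemma}[Least Squares]\label{lem:ls}
If $r\in\cF_k$, then $\E\|\hat r_k-r\|^2\le Ck(\log N)/N$. If $r\in\cF_\infty$ and $k=\lceil\sqrt N\rceil$, then $\E\|\hat r_k-r\|^2\le C(\log N)/\sqrt N$.
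\end{lemma}

\begin{lemma}[Testing]\label{lem:test}
Let $c_0=2^{-8}$ and $m\ge d/8$. Suppose that for each unit vector $\bv\in\reals^m$ we have $r_\bv\in\cF_k$ with $\|r_\bv\|^2\le c_0/N$. Let $\Theta$ map $\cF_k$ to a normed space, and suppose that $\Theta(r_\bv)$ and $\Theta(r_{\bv'})$ are at squared distance at least $s$ whenever $\<\bv,\bv'\>\le1/2$. Then every estimator of $\Theta(r)$ has expected squared error at least $s/40$ for some $r=r_\bv$, with labels in $\{\pm1\}$.
\end{lemma}

For a signed measure $\nu$ on the unit sphere, define
\[
r_\nu(\bx)=\int f(\<\bw,\bx\>)\,\de\nu(\bw),\qquad
E_j(\nu)=\Big|\int\bw^{\otimes j}\de\nu(\bw)\Big|^2=\iint\<\bw,\bw'\>^j\,\de\nu(\bw)\de\nu(\bw').
\]
For unit vectors, $\E\{H_i(\<\bw,\bX\>)H_j(\<\bw',\bX\>)\}$ equals $\<\bw,\bw'\>^j$ if $i=j$, and zero otherwise. Together with $H_j'=\sqrt jH_{j-1}$, this gives
\begin{equation}\label{parseval}
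\|r_\nu\|_\sigma^2=\sum_ja_j(\sigma)^2E_j(\nu),\qquad
\|\nabla r_\nu\|_\sigma^2=\sum_j\frac{j}{\sigma^2}\,a_j(\sigma)^2E_j(\nu).
\end{equation}

\begin{lemma}[Hermite Coefficients]\label{lem:hermite}
For even $j$, $a_j(\sigma)=0$. For odd $j$,
\[
c\,j^{-3/2}e^{-b\sqrt j/\sigma}\le a_j(\sigma)^2\le C\,j^{-3/2}(1+j/\sigma^2)\,e^{-b\sqrt j/\sigma}.
\]
\end{lemma}

Since $\sum_jj^{-3/2}<\infty$ and $(1+z^2)^2e^{-bz}\le Ce^{-bz/2}$ for $z\ge0$, any numbers $E_j\in[0,1]$ and $T\ge1$ satisfy
\begin{align}
\sum_j\Big(1+\frac j{\sigma^2}\Big)a_j(\sigma)^2E_j
&\le C\sup_{j\text{ odd}}\Big(1+\frac j{\sigma^2}\Big)^2e^{-b\sqrt j/\sigma}E_j\label{sup1}\\
&\le CT^4\max_{j\text{ odd},\ j\le(2\sigma T/b)^2}e^{-b\sqrt j/\sigma}E_j+Ce^{-T},\label{sup2}
\end{align}
where an empty maximum is zero. The exponent $\theta$ enters through the arithmetic--geometric mean inequality:
\begin{equation}\label{amgm}
\frac{b\sqrt j}{\sigma}+\frac{L^2}{2j}\ge\theta\,\psi(L),\qquad\text{with equality at }j=j_\sigma(L)\equiv(\sigma L^2/b)^{2/3}.
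\end{equation}

\subsection{A Dimension-Free Bound on Legendre Moments}

Let $P_L$ be the Legendre polynomial with $P_L(1)=1$, so that $|P_L|\le1$ on $[-1,1]$. The next lemma is the core of the proof. It controls frequency $L$ by moments of order much larger than $L$, and it pays for the number of atoms instead of the dimension.

\begin{lemma}\label{lem:key}
Let $\nu,\nu'$ be signed measures on the unit sphere of $\reals^d$, with at most $K$ and $K'$ atoms. For all integers $L\ge0$ and $j\ge\max\{2L,1\}$,
\[
\Big(\iint P_L(\<\bw,\bw'\>)\,\de\nu(\bw)\de\nu'(\bw')\Big)^2\le2KK'(j+1)\exp\Big(\frac{L^2}j+\frac{L^4}{j^3}\Big)\max_{0\le i\le2j}E_i(\nu)E_{2j-i}(\nu').
\]
\end{lemma}

The return trip, from frequencies to moments, has a matching constant in the exponent.

\begin{lemma}\label{lem:mono}
For odd $J$, we have $t^J=\sum_{L\le J,\ L\text{ odd}}q_{J,L}P_L(t)$ with $0\le q_{J,L}\le7e^{-L^2/(2J)}$.
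\end{lemma}

\subsection{The Upper Bound}

Let $r\in\cF_k$. Write $r=r_\nu$ with $\nu=\frac12\sum_\ell u_\ell(\delta_{\bw^\ell}-\delta_{-\bw^\ell})$. This measure has at most $2k$ atoms and total variation at most one, and $E_i(\nu)=0$ for even $i$. By \eqref{parseval} and Lemma~\ref{lem:hermite},
\begin{equation}\label{moments}
E_i(\nu)\le C\,i^{3/2}e^{b\sqrt i}\,\|r\|^2\qquad\text{for all }i\ge0.
\end{equation}

For $L\ge1$, let $\Lambda_L=\iint P_L(\<\bw,\bw'\>)\,\de\nu\,\de\nu$ and take $j=\max\{2L,\lceil j_1(L)\rceil\}$. We have $2L>j_1(L)$ only if $L<8b^2$. Hence
\[
j\le CL^{4/3},\qquad L^4/j^3\le b^2,\qquad b\sqrt j+L^2/(2j)\le\psi(L)+C.
\]
Apply Lemma~\ref{lem:key} with $\nu'=\nu$, using \eqref{moments} and $\sqrt i+\sqrt{2j-i}\le2\sqrt j$. This gives
\[
|\Lambda_L|\le Ck\,j^2e^{b\sqrt j+L^2/(2j)}\|r\|^2\le CL^3e^{\psi(L)}\,k\|r\|^2 .
\]
Also $|\Lambda_L|\le1$, so $|\Lambda_L|\le|\Lambda_L|^\theta\le CL^3e^{\theta\psi(L)}(k\|r\|^2)^\theta$. For odd $J$, Lemma~\ref{lem:mono} and \eqref{amgm} now yield
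\[
e^{-b\sqrt J/\sigma}E_J(\nu)\le7\sum_{L=1}^Je^{-\theta\psi(L)}|\Lambda_L|\le CJ^4\big(k\|r\|^2\big)^\theta .
\]
Inserting this in \eqref{sup2}, we obtain the \emph{transfer inequality}
\begin{equation}\label{transfer}
\|r\|_\sigma^2+\|\nabla r\|_\sigma^2\le C(\sigma T)^{12}\big(k\|r\|^2\big)^{\theta}+Ce^{-T}\qquad(r\in\cF_k,\ T\ge1).
\end{equation}
Apply it to $(\hat r_k-r)/2\in\cF_{2k}$ with $T=\log N$. The upper bound of the theorem follows from Jensen's inequality and Lemma~\ref{lem:ls}.

\subsection{The Lower Bound}\label{sec:lower}

Let $L\ge3$ be odd and let $m\le d/2$. For a unit vector $\bv\in\reals^m$, let $\nu_\bv$ be the uniform distribution on the regular polygon
\[
\big(\cos(2\pi\ell/L)\,\bv,\ \sin(2\pi\ell/L)\,\bv,\ 0\big)\in\reals^m\times\reals^m\times\reals^{d-2m},\qquad \ell=1,\dots,L,
\]
and let $r_\bv=r_{\nu_\bv}$.

\begin{lemma}[Polygons]\label{lem:polygon}
We have $\iint\<\bw,\bw'\>^j\de\nu_\bv\,\de\nu_{\bv'}=\<\bv,\bv'\>^jW_j$, where $W_j\in[0,1]$ depends only on $j$ and $L$. For odd $j$, $W_j\le2e^{-L^2/(2j)}$. For odd $j\ge L$,
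\[
W_j\ge\frac1{j+1}\exp\Big(-\frac{L^2}{2j}-\frac{L^4}{j^3}\Big).
\]
\end{lemma}

Use \eqref{sup2} and \eqref{amgm} with $\sigma=1$ and $T=1+\psi(L)$. This gives a constant $C_1$ with
\begin{equation}\label{small}
\|r_\bv\|^2\le C_1L^3e^{-\psi(L)}.
\end{equation}
If $\<\bv,\bv'\>\le1/2$ and $j$ is odd, then
\begin{equation}\label{far}
E_j(\nu_\bv-\nu_{\bv'})=2\big(1-\<\bv,\bv'\>^j\big)W_j\ge W_j .
\end{equation}
Suppose that $L\ge b^2$, and let $J$ be the least odd integer with $J\ge j_\sigma(L)$. Then $L\le J\le C\sigma^{2/3}L^{4/3}$ and $L^4/J^3\le b^2$. By Lemmas~\ref{lem:hermite} and~\ref{lem:polygon} and the equality case of \eqref{amgm},
\begin{equation}\label{term}
\min\{1,J/\sigma^2\}\,a_J(\sigma)^2W_J\ge c\,\sigma^{-2}J^{-5/2}e^{-\theta\psi(L)}\ge c\,\sigma^{-4}L^{-10/3}e^{-\theta\psi(L)} .
\end{equation}
By \eqref{parseval} and \eqref{far}, this is a lower bound on both $\|r_\bv-r_{\bv'}\|_\sigma^2$ and $\|\nabla r_\bv-\nabla r_{\bv'}\|_\sigma^2$.

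Finally, take $m=\lfloor d/2\rfloor$, and let $L$ be the least odd integer $L\ge\max\{3,b^2\}$ with $C_1L^3e^{-\psi(L)}\le c_0/N$. Then $L\le C\log^{3/2}N\le k$. By minimality, and because $\psi(L)-\psi(L-2)\le\psi(2)$, we have $e^{-\psi(L)}\ge c/(NL^3)$. So \eqref{term} is at least $c\sigma^{-4}L^{-19/3}N^{-\theta}\ge c(\sigma\log N)^{-10}N^{-\theta}$. Lemma~\ref{lem:test} completes the proof. \qed

\appendix

\section{Proofs of the Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:ls}}

For $g\in\cN_k$, let $D_g=\|g-r\|^2$ and $Z_g=(y-g(\bx))^2-(y-r(\bx))^2$, and let $\bar Z_g$ be the sample mean of $Z_g$. We have $|Z_g|\le4$, $\E Z_g=D_g$ and $\E Z_g^2\le16D_g$. Since $e^x\le1+x+x^2$ on $[-1,1]$, it follows that $\E e^{-Z_g/32}\le e^{-D_g/64}$. Hence $\E\exp\{\frac n{32}(D_g/2-\bar Z_g)\}\le1$, and so
\[
\E\max_{g\in\cN_k}(D_g/2-\bar Z_g)\le32\log|\cN_k|/n.
\]
As $\hat r_k$ minimizes $\bar Z_g$,
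\[
\E\|\hat r_k-r\|^2\le2\min_{g\in\cN_k}D_g+64\,k(d+1)\log(3N)/n .
\]
Every member of $\cF_k$ is within distance $(1+\beta)/N$ of $\cN_k$, which proves the first claim. For the second, draw $k$ units of $r$ independently with probabilities proportional to $|u_\ell|$, and average them with the appropriate signs and scale. The result lies in $\cF_k$ and has expected squared distance at most $1/k$ from $r$. \qed

\subsection{Proof of Lemma~\ref{lem:test}}

Let $V$ be a maximal subset of $\{\pm m^{-1/2}\}^m$ with pairwise inner products at most $1/2$. By Hoeffding's inequality, each point excludes at most a fraction $e^{-m/8}$ of the cube. So $|V|\ge e^{m/8}$, and in particular $|V|\ge2$.

Draw $\bv$ uniformly from $V$, and generate labels in $\{\pm1\}$ with mean $r_\bv(\bx)$. The Kullback--Leibler divergence of one sample from the law with a uniform label is at most the $\chi^2$ divergence, which equals $\|r_\bv\|^2$. The mutual information between $\bv$ and the data is therefore at most $c_0d\le m/32\le\frac14\log|V|$.

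If some test erred with probability below $1/10$, Fano's inequality would give $\frac34\log|V|\le0.33+\frac1{10}\log|V|$. This contradicts $|V|\ge2$. An estimate within distance less than $\sqrt s/2$ identifies $\bv$, so the expected squared error is at least $s/40$. \qed

\subsection{Proof of Lemma~\ref{lem:hermite}}

Even coefficients vanish because $f$ is odd. Let $j$ be odd, $F(x)=f(\sigma x)$ and $S(z)=z/\sinh z$. We use the identities
\[
F'(x)=\frac1\pi\int_\reals S\Big(\frac{b\omega}{2\sigma}\Big)e^{i\omega x}\de\omega,\qquad
\E\{e^{i\omega X}H_{j-1}(X)\}=\frac{(i\omega)^{j-1}e^{-\omega^2/2}}{\sqrt{(j-1)!}},
\]
and $\sqrt j\,a_j(\sigma)=\E\{F'(X)H_{j-1}(X)\}$. They give
\[
\sqrt j\,|a_j(\sigma)|=\sqrt{\frac2\pi}\,\frac{(j-2)!!}{\sqrt{(j-1)!}}\ \E\,S\Big(\frac{b\chi}{2\sigma}\Big),
\]
where $\chi$ is the norm of a standard Gaussian vector in $\reals^j$. The square of the factorial ratio equals $2^{1-j}\binom{j-1}{(j-1)/2}$, which is of order $j^{-1/2}$.

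For $z\ge0$ we have $e^{-z}\le S(z)\le(1+2z)e^{-z}$. The lower bound follows from Jensen's inequality and $\E\chi\le\sqrt j$. For the upper bound, Cauchy--Schwarz gives
\[
\Big(\E\, S\Big(\frac{b\chi}{2\sigma}\Big)\Big)^2\le(1+b\sqrt j/\sigma)^2\ \E e^{-b\chi/\sigma}.
\]
By Gaussian concentration and $\E\chi\ge\sqrt j-1$, the last expectation is at most $e^{-b\sqrt j/\sigma}e^{b+b^2/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

Let $\Gamma=\nu\otimes\nu'$, and let $E_*$ be the maximum in the statement. For a pair $(\bw,\bw')$ of unit vectors, put
\[
\bp=\frac{\bw+\bw'}2,\qquad\bq=\frac{\bw-\bw'}2,\qquad s=|\bq|^2 .
\]
Then $|\bp|^2=1-s$ and $\<\bw,\bw'\>=1-2s$. Let $B_m(s)=\binom jms^m(1-s)^{j-m}$, $0\le m\le j$, be the Bernstein basis.

\emph{Step 1: the Bernstein moments are small.} Let $M_l=\int\bp^{\otimes(2j-l)}\otimes\bq^{\otimes l}\,\de\Gamma$. For a second pair, marked by tildes,
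\[
\<\bp,\tilde\bp\>+\<\bq,\tilde\bq\>=\tfrac12\big(\<\bw,\tilde\bw\>+\<\bw',\tilde\bw'\>\big).
\]
Raise this to the power $2j$ and integrate both pairs against $\Gamma$. We get
\[
\sum_{l=0}^{2j}\binom{2j}l|M_l|^2=4^{-j}\sum_{i=0}^{2j}\binom{2j}iE_i(\nu)E_{2j-i}(\nu')\le E_* .
\]
View $\bz=\bp^{\otimes(j-m)}\otimes\bq^{\otimes m}$ as a vector, and let $A_m=\int\bz\bz^\top\de\Gamma$. This symmetric matrix has rank at most $KK'$, and its entries are a rearrangement of those of $M_{2m}$. Its trace is $\int(1-s)^{j-m}s^m\de\Gamma$. Cauchy--Schwarz on the nonzero eigenvalues gives $(\tr A_m)^2\le KK'|M_{2m}|^2$. Since $\binom jm^2\le\binom{2j}{2m}$,
\begin{equation}\label{bern}
\sum_{m=0}^j\Big(\int B_m(s)\,\de\Gamma\Big)^2\le KK'E_* .
\end{equation}

\emph{Step 2: Legendre polynomials in the Bernstein basis.} The Durrmeyer operator
\[
\mathcal D\phi=(j+1)\sum_{m=0}^jB_m\int_0^1B_m(s)\phi(s)\,\de s
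\]
is self-adjoint on $L^2[0,1]$. For $l\le j$, the beta integral gives
\[
\mathcal Ds^l=\frac{(j+1)!}{(j+l+1)!}\sum_{m}(m+1)(m+2)\cdots(m+l)\,B_m(s).
\]
By the factorial moments of the binomial distribution, this is a polynomial of degree $l$ with leading coefficient
\[
\lambda_l=\frac{(j+1)!\,j!}{(j+l+1)!\,(j-l)!}=\prod_{i=1}^l\frac{j+1-i}{j+1+i}.
\]
So $\mathcal D$ preserves the polynomials of each degree up to $j$. Being self-adjoint, it has the orthogonal polynomial $\phi(s)=P_L(1-2s)$ as an eigenfunction, with eigenvalue $\lambda_L$. Thus $\phi=\sum_m\gamma_mB_m$ with $\gamma_m=\lambda_L^{-1}(j+1)\int_0^1B_m\phi$, and
\[
\sum_m\gamma_m^2=\frac{j+1}{\lambda_L^2}\int_0^1\phi\,\mathcal D\phi=\frac{j+1}{(2L+1)\lambda_L}.
\]
For $0\le x\le1/2$ we have $\log\frac{1+x}{1-x}\le2x+x^3$. Taking $x=i/(j+1)$ and summing over $i\le L$ gives
\[
\log(1/\lambda_L)\le L^2/j+1/2+L^4/j^3.
\]
The lemma follows from \eqref{bern} and Cauchy--Schwarz. \qed

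\subsection{Proof of Lemma~\ref{lem:mono}}

The classical Legendre expansion of a monomial has $q_{J,L}=(2L+1)\pi_L$, where
\[
\pi_L=\frac{J!}{(J-L)!!\,(J+L+1)!!}.
\]
Here $\pi_1=1/(J+2)$. With $x=(2L+3)/(2J+3)$, we have $\pi_{L+2}/\pi_L=(1-x)/(1+x)\le e^{-2x}$. Multiplying these ratios and using $L\le J$,
\[
q_{J,L}\le2\exp\Big(-\frac{L(L+1)-2}{2J+3}\Big)\le2e^{2/5+3/4}e^{-L^2/(2J)}\le7e^{-L^2/(2J)}.
\]
This is the claimed bound. \qed

\subsection{Proof of Lemma~\ref{lem:polygon}}

Let $S_j$ be a sum of $j$ independent uniform signs. Vertex $\ell$ of the first polygon and vertex $\ell'$ of the second have inner product $\<\bv,\bv'\>\cos(2\pi(\ell-\ell')/L)$. The identity therefore holds with
\[
W_j=\frac1L\sum_{\ell=1}^L\cos^j(2\pi\ell/L)=\frac1L\sum_{\ell=1}^L\E e^{2\pi i\ell S_j/L}=\prob\{L\text{ divides }S_j\}.
\]
For odd $j$ we have $S_j\ne0$, so $W_j\le\prob\{|S_j|\ge L\}\le2e^{-L^2/(2j)}$. For odd $j\ge L$, the entropy bound on binomial coefficients gives $W_j\ge\prob\{S_j=L\}\ge e^{-jI(L/j)}/(j+1)$. Here $I(x)=\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)}\le x^2/2+x^4$ on $[0,1]$. \qed

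\section{Proofs of Theorem~\ref{thm:wide} and Corollary~\ref{cor}}

\subsection{Proof of Theorem~\ref{thm:wide}(a)}

We show that
\begin{equation}\label{free}
\|\nabla r\|_\sigma^2\le C\big(\|r\|^2\big)^{\theta/6}\qquad\text{for all }r\in\cF_\infty .
\end{equation}
Part (a) then follows by applying \eqref{free} to $(\hat r_k-r)/2$ with $k=\lceil\sqrt N\rceil$. Indeed, Lemma~\ref{lem:ls} gives $\E\|\hat r_k-r\|^2\le CN^{-6/13}$, and we conclude by Jensen's inequality.

Assume $r\ne0$ and write $\|r\|^2=e^{-A}$. Since $|\nabla r|\le\beta$, we may assume that $A$ exceeds a large constant. Let $\nu$ be as in \eqref{moments}, and set
\[
j_0=\Big(\frac A{4b}\Big)^2,\qquad L=\lfloor A/4\rfloor,\qquad m=\Big\lfloor\frac{j_0}{L+1}\Big\rfloor .
\]
Then $L^2m\ge A^3/(125b^2)$, and \eqref{moments} gives $E_i(\nu)\le e^{-A/2}$ for all $i\le j_0$.

Given $J$, write $J=mM+m'$ with $0\le m'<m$. We approximate $x^M$ as in \cite{NR}. In terms of the Chebyshev polynomials, $x^M=\E\,\mathsf T_{|S_M|}(x)$, where $S_M$ is a sum of $M$ uniform signs. Let $Q$ be the part of this expectation with $|S_M|\le L$. It has degree at most $L$, and the absolute values of its coefficients sum to at most $(1+\sqrt2)^L\le e^{A/4}$. On $[-1,1]$,
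\[
|x^M-Q(x)|\le\prob\{|S_M|>L\}\le2e^{-L^2m/(2J)} .
\]
The polynomial $t^{m'}Q(t^m)$ has degree below $j_0$ and approximates $t^J$ to the same accuracy. Set $t=\<\bw,\bw'\>$ and integrate against $\nu\otimes\nu$. We get
\[
E_J(\nu)\le e^{-A/4}+2\exp\Big(-\frac{A^3}{250\,b^2J}\Big).
\]
By the arithmetic--geometric mean inequality,
\[
\frac{b\sqrt J}{2\sigma}+\frac{A^3}{250\,b^2J}\ge\frac{3\,\theta A}{4000^{1/3}}\ge\frac{\theta A}6 .
\]
Hence $e^{-b\sqrt J/(2\sigma)}E_J(\nu)\le3e^{-\theta A/6}$ for all $J\ge1$, and \eqref{sup1} gives \eqref{free}. \qed

\subsection{Proof of Theorem~\ref{thm:wide}(b)}

The data see a polygon mainly through its moments of order near $j_1(L)$. We use extra dimensions to damp these moments. In this proof constants may depend on $\sigma$, and $o(1)$ refers to $N\to\infty$.

For $x>0$, let
\[
\phi(x)=\frac{e^{-1}-e^{-x}}{1+e^{-1}},\qquad\Phi(x)=\frac23\sqrt x+\frac1{3x}.
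\]
We have $|\phi|<1$, and $\phi$ vanishes only at $x=1$. The function $\Phi$ tends to infinity at both ends and has the unique minimum $\Phi(1)=1$. Put $D=-2\log|\phi(\sigma^{2/3})|\in(0,\infty)$. Choose a neighborhood of $1$ on which $-2\log|\phi|\ge2D/\theta$. Then choose $\eta>0$ so small that $\Phi\ge\kappa\equiv1+2\eta D/\theta$ outside this neighborhood. It follows that
\begin{equation}\label{kappa}
\Phi(x)-2\eta\log|\phi(x)|\ge\kappa\qquad\text{for all }x>0 .
\end{equation}

For odd $L$, write $\psi=\psi(L)$ and $j_1=j_1(L)$, and let $M=\lceil\eta\psi\rceil$. The signed measure
\[
\mu=(1+e^{-1})^{-M}\sum_{i=0}^M\binom Mi(-1)^ie^{-(M-i)}\,\delta_{\exp(-i/j_1)}
\]
has total variation one, and $\int t^j\de\mu=\phi(j/j_1)^M$.

Take the polygons $\nu_\bv$ of Section~\ref{sec:lower} with $m=\lfloor d/4\rfloor$. Let $\mathsf U$ be the uniform distribution on $\lceil N^2\rceil$ orthonormal vectors supported on the last $d-2m$ coordinates. Define $\tilde\nu_\bv$ as the image of $\mu\otimes\nu_\bv\otimes\mathsf U$ under
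\[
(t,\bw,\bzeta)\mapsto t\bw+\sqrt{1-t^2}\,\bzeta ,
\]
and let $\tilde r_\bv=r_{\tilde\nu_\bv}$. Two independent draws of $\bzeta$ are orthogonal except with probability at most $N^{-2}$. Therefore, for all $j$,
\begin{equation}\label{filtered}
\Big|\iint\<\bw,\bw'\>^j\,\de\tilde\nu_\bv\,\de\tilde\nu_{\bv'}-\<\bv,\bv'\>^j\,\phi(j/j_1)^{2M}W_j\Big|\le2N^{-2}.
\end{equation}
By \eqref{sup1}, these errors contribute $O(N^{-2})$ to the sums in \eqref{parseval}.

Note that $b\sqrt j+L^2/(2j)=\psi\,\Phi(j/j_1)$. By Lemma~\ref{lem:polygon} and \eqref{kappa}, $e^{-b\sqrt j}\phi(j/j_1)^{2M}W_j\le2e^{-\kappa\psi}$ for odd $j$. So \eqref{sup2}, at scale one and with $T=1+\kappa\psi$, gives
\[
\|\tilde r_\bv\|^2\le CL^3e^{-\kappa\psi}+CN^{-2}.
\]
For large $N$ we can choose $L$ so that the right side is at most $c_0/N$ and $e^{-\kappa\psi}=N^{-1+o(1)}$. The number of units is then at most $(M+1)L\lceil N^2\rceil\le N^3$.

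For the index $J$ in \eqref{term}, we have $J/j_1\to\sigma^{2/3}$, so $\phi(J/j_1)^{2M}=e^{-(\eta D+o(1))\psi}$. If $\<\bv,\bv'\>\le1/2$, then \eqref{far}, \eqref{term} and \eqref{filtered} give
\[
\|\nabla\tilde r_\bv-\nabla\tilde r_{\bv'}\|_\sigma^2\ge N^{-\theta''+o(1)}-CN^{-2},\qquad
\theta''=\frac{\theta+\eta D}\kappa=\theta\,\frac{\theta+\eta D}{\theta+2\eta D}<\theta .
\]
Lemma~\ref{lem:test} proves the claim for any $\theta'\in(\theta'',\theta)$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Let $\tau=\sqrt{1+\sigma^2}$. The map $r\mapsto\bow$ is linear, and $\|\bow\|_\sigma\le\|\nabla r\|_\tau$ by Jensen's inequality. Both upper bounds thus follow from Theorem~\ref{thm:wide}(a), applied at scale $\sigma$ or $\tau$.

For the lower bounds, use the polygons with $m=\lfloor d/2\rfloor$ and odd $L\in[\sigma,\sigma+2)$. If $N\le\exp(c\sigma^{2/3})$, then $\|r_\bv\|^2\le c_0/N$ by \eqref{small}. The function $\bx\mapsto\bow(\sigma\bx)$ is obtained from $\bx\mapsto\nabla r(\tau\bx)$ by the Gaussian noise operator with correlation $\sigma/\tau$. Hence, for $r=r_\nu$,
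\[
\|\bow\|_\sigma^2=\sum_j\frac j{\tau^2}\Big(\frac\sigma\tau\Big)^{2(j-1)}a_j(\tau)^2E_j(\nu).
\]
Take $\nu=\nu_\bv-\nu_{\bv'}$ with $\<\bv,\bv'\>\le1/2$, and keep only the term $j=L^2$, here or in \eqref{parseval}. By Lemmas~\ref{lem:hermite} and~\ref{lem:polygon} and \eqref{far}, this term is at least $c\sigma^{-5}$. Lemma~\ref{lem:test} shows that the risk exceeds $\sigma^{-6}$ for large $\sigma$. \qed

\section{Proof of Theorem~\ref{thm:point}}

In this appendix constants may depend on $\beta$, $R$ and $\eta$. Let $g(t)=f'(Rt)=\beta\sech^2(\beta Rt)$, so that
\[
\nabla r_\nu(\bxi)=\int g(\<\bw,\be\>)\,\bw\,\de\nu(\bw).
\]
The function $g$ is even and meromorphic. Its poles are double, and lie at the odd multiples of $it_0$, where $t_0=\pi/(2\beta R)$.

The map $\tanh$ is conformal on the strip $|\Im s|<\pi/2$. It takes the imaginary segment onto the imaginary axis, and the strip $|\Im s|<\pi/4$ onto the unit disc. For $\varrho>0$, the function $G(s)=g(\varrho\tanh s)$ is therefore even and meromorphic in the larger strip. Its poles closest to the real line are double poles at $\pm ih_\varrho$, where
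\[
h_\varrho=\arctan(t_0/\varrho).
\]
Moreover, $G(s)-g(\varrho)=O(e^{-2|\Re s|})$ uniformly as $|\Re s|\to\infty$.

\subsection{Part (a)}

Choose $\varrho>1$ and $0<h<\min\{h_\varrho,\pi/4\}$ such that $\alpha'=4h/\pi\ge\alpha-\eta/2$. By a contour shift, the Fourier transform $\widehat G$ of $G-g(\varrho)$ satisfies $|\widehat G(\omega)|\le Ce^{-h|\omega|}$. Put $\Omega=\frac2\pi\log N$ and
\[
G_\Omega(s)=g(\varrho)+\frac1{2\pi}\int_{-\Omega}^\Omega\widehat G(\omega)e^{i\omega s}\,\de\omega .
\]
This function is entire, even, and real on the real line. It satisfies
\[
|G-G_\Omega|\le CN^{-\alpha'/2}\ \text{ on }\reals,\qquad|G_\Omega|\le CN^{(1-\alpha')/2}\ \text{ for }|\Im s|\le\pi/4 .
\]
By Cauchy's estimates on the disc $|t|<\varrho$, the Taylor coefficients of $t\mapsto G_\Omega(\tanh^{-1}(t/\varrho))$ obey $|p_m|\le CN^{(1-\alpha')/2}\varrho^{-m}$. Truncate this series at degree $\lceil\log N/\log\varrho\rceil$. The resulting even polynomial $p$ has
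\[
\sup_{[-1,1]}|p-g|^2\le CN^{-\alpha'},\qquad\sum_mp_m^2\le CN^{1-\alpha'} .
\]

Use this $p$ in \eqref{linear}. In an orthonormal basis that starts with $\be$, the addition formula for a unit vector $\bw$ reads
\[
H_j(\<\bw,\bx\>)=\sum_{l_1+\dots+l_d=j}\binom j{l_1,\dots,l_d}^{1/2}\prod_iw_i^{l_i}H_{l_i}(x_i).
\]
It gives $\E\{f(\<\bw,\bX\>)\Psi_m(\bX)\}=a_{m+1}(1)\<\bw,\be\>^m\bw$. Hence $\E\hat\bg=\sum_\ell u_\ell\,p(\<\bw^\ell,\be\>)\bw^\ell$, and the squared bias is at most $CN^{-\alpha'}$.

The $\Psi_m$ are orthogonal, $\|\Psi_m\|^2\le d$, and $|y|\le1$. By Lemma~\ref{lem:hermite}, the variance is at most
\[
\frac dn\sum_{m\text{ even}}\frac{p_m^2}{a_{m+1}(1)^2}\le CN^{-\alpha'}e^{C\sqrt{\log N}}\le CN^{-\alpha+\eta}.
\]
This proves part (a). \qed

\subsection{Part (b)}

If $\alpha=1$, take $r_\bv=\sqrt{c_0/N}\,f(\<\bv,\cdot\>)$ with $\bv\perp\be$. Then $\nabla r_\bv(\bxi)=\beta\sqrt{c_0/N}\,\bv$, and Lemma~\ref{lem:test} gives the claim.

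Suppose that $\alpha<1$. Fix $\eps\in(0,1/2)$ so small that $\varrho=\sqrt{1-3\eps^2}$ and $h=h_\varrho$ satisfy $\alpha'=4h/\pi<\min\{1,\alpha+\eta\}$. For $\Omega>0$, let $\mu$ be the image of $\frac12\cos(\Omega s)\sech^2(s)\,\de s$ under $t=\varrho\tanh s$. Its total variation is at most one. It has two further properties.

First, let $F$ be holomorphic and bounded on $|t|<\varrho$. Split the cosine into two exponentials, and move the contours towards $\Im s=\pm\pi/4$. In this strip $|\sech s|^2\le2\sech^2(\Re s)$, so
\begin{equation}\label{blind}
\Big|\int F\,\de\mu\Big|\le2e^{-\pi\Omega/4}\sup_{|t|<\varrho}|F(t)| .
\end{equation}

Second, $\int g\,\de\mu=\frac12\int G(s)\sech^2(s)e^{i\Omega s}\de s$, because $G$ is even. Move the contour to a height $h'>h$ below the next pole. The double pole at $ih$ contributes $(A_1\Omega+A_0)e^{-h\Omega}$ with constants $A_1\ne0$ and $A_0$, and the remaining integral is $O(e^{-h'\Omega})$. For large $\Omega$, therefore,
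\begin{equation}\label{visible}
\Big|\int g\,\de\mu\Big|\ge2e^{-h\Omega}.
\end{equation}

Split $\be^\perp$ into orthogonal subspaces $V$ and $V'$, with $\dim V=\lfloor d/3\rfloor$ and $\dim V'\ge d/3$. Let $\mathsf U$ be the uniform distribution on the unit sphere of $V'$. For a unit vector $\bv\in V$, let $\nu_\bv$ be the image of $\mu\otimes\mathsf U$ under
\[
(t,\bzeta)\mapsto t\be+\eps\bv+\gamma(t)\bzeta,\qquad\gamma(t)=\sqrt{1-\eps^2-t^2}.
\]
The projection of $\nabla r_{\nu_\bv}(\bxi)$ onto $V$ is $\eps\bv\int g\,\de\mu$.

The function $\mathsf K(z)=\sum_ja_j(1)^2z^j$ is bounded by one on the closed unit disc. Let $Z$ be the inner product of two independent draws from $\mathsf U$. By \eqref{parseval},
\[
\|r_{\nu_\bv}\|^2=\E\iint\mathsf K\big(tt'+\eps^2+\gamma(t)\gamma(t')Z\big)\,\de\mu(t)\de\mu(t').
\]
On the disc $|t|<\varrho$, the function $\gamma$ is holomorphic and $|\gamma|^2\le2$. If $|Z|\le\eps^2$, the argument of $\mathsf K$ has modulus below $\varrho^2+3\eps^2=1$ for all complex $t,t'$ in this disc. We may then apply \eqref{blind} in each variable. Otherwise we bound the double integral by one. Concentration on the sphere gives
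\[
\|r_{\nu_\bv}\|^2\le4e^{-\pi\Omega/2}+\prob\{|Z|>\eps^2\}\le4e^{-\pi\Omega/2}+2e^{-d\eps^4/6}.
\]
Choose $\Omega$ so that $4e^{-\pi\Omega/2}=c_0/(4N)$. For $d\ge C\log N$, the right side is at most $c_0/(2N)$.

To obtain finite networks, partition the support of $\mu\otimes\mathsf U$ into small cells, and move the mass of each cell to one of its points. The total variation does not increase. By uniform continuity, $\|r_{\nu_\bv}\|^2$ and $\int g\,\de\mu$ change arbitrarily little, and neither depends on $\bv$. We obtain $r_\bv\in\cF_\infty$ with $\|r_\bv\|^2\le c_0/N$. By \eqref{visible}, whenever $\<\bv,\bv'\>\le1/2$,
\[
|\nabla r_\bv(\bxi)-\nabla r_{\bv'}(\bxi)|^2\ge\eps^2e^{-2h\Omega}\ge cN^{-\alpha'} .
\]
Lemma~\ref{lem:test} completes the proof. \qed

\subsection{Part (c)}

Since $g$ is holomorphic near $[-1,1]$, it has a Legendre expansion $g=\sum_Lg_LP_L$ with $|g_L|\le Ce^{-cL}$. Let $r\in\cF_k$, and let $\nu$ be as in \eqref{moments}. For a unit vector $\bv$, let $\de\nu^\bv=\<\bw,\bv\>\,\de\nu$. The $i$-th moment tensor of $\nu^\bv$ is the contraction of the $(i+1)$-th moment tensor of $\nu$ with $\bv$, so $E_i(\nu^\bv)\le E_{i+1}(\nu)$.

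Apply Lemma~\ref{lem:key} to $\nu^\bv$ and $\delta_\be$, with $j=2L+1+\lceil L^{4/3}\rceil$. By \eqref{moments},
\[
\Big|\int P_L(\<\bw,\be\>)\,\de\nu^\bv\Big|\le C\sqrt k\,e^{CL^{2/3}}\|r\| .
\]
Summing against $|g_L|$ and maximizing over $\bv$, we find
\[
|\nabla r(\bxi)|^2\le Ck\,\|r\|^2 .
\]
Apply this to $(\hat r_k-r)/2\in\cF_{2k}$ and use Lemma~\ref{lem:ls}. \qed

\end{document}
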